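# One Transition Suffices: A Short Proof of Optimal State Size in Structured Sparse State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The PD-SSM of Terzić et al. (2025) is a state-space model (SSM) whose transition matrices have one non-zero entry per column. Its main guarantee is that one layer of state size $N$ emulates every finite-state automaton (FSA) with $N$ states, whereas some such automaton needs state size at least $N-1$ in every single-layer SSM that assigns one vector to each state. We prove the lower bound with one dimension count and one displayed line. In fewer than $N-1$ dimensions, some state vector is an affine combination of the others. An input that fixes the other states must then fix this one too, so no input can move that state alone. The argument needs no case distinction, no elimination of the bias and no matrix powers. We also give self-contained proofs of the upper bound and of stability, with the original constant. Small variations cover arbitrary depth and time-dependent encodings, and show that the worst-case state size of a PD-SSM is exactly $N$.

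## 1 Introduction

Selective SSMs (Gu and Dao 2023) update their state by an affine map chosen by the current input. The automata they can follow depend on the admissible transition matrices (Merrill et al. 2024) and on the size of the state. Terzić et al. (2025) studied transitions of the form $PD$, with $P$ binary and column one-hot and $D$ complex diagonal. They showed that such models emulate all $N$-state automata with state size $N$, and that even dense matrices cannot go below $N-1$ in the worst case. They also proved a stability bound.

The upper bound is the classical one-hot construction, so the content of the optimality theorem lies in the lower bound. The original proof plays two linear dependencies against each other. A later proof by Zubić et al. (2026) builds an independent chain of vectors from the powers of one matrix. This note has a single goal:

> *To obtain the bound $N-1$ from one dependence among the state vectors and one step of the recurrence.*

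The note contains:

- A one-step proof of the lower bound, for the original automaton and over both $\mathbb R$ and $\mathbb C$ (Proposition 3).
- Short proofs of stability and expressivity by standard means (Propositions 1 and 2), so that the full guarantee is established without any cited result.
- Two extensions: the lower bound for deep models with time-dependent encodings, and the exact worst-case size of a PD-SSM (Propositions 4 and 5).

## 2 Background

### 2.1 State-Space Models

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Once the letters of an alphabet $\Sigma$ are embedded as inputs, a single-layer SSM of state size $d$ reads $\sigma_1\sigma_2\cdots$ through

$$x_t=A_{\sigma_t}x_{t-1}+b_{\sigma_t},\qquad A_\sigma\in\mathbb F^{d\times d},\quad b_\sigma\in\mathbb F^d .$$

Write $\mathbb H^{d\times d}$ for the complex matrices with exactly one non-zero entry in each column. These are the products $PD$ with $P$ binary column one-hot and $D$ invertible diagonal. A *PD-SSM* takes its transitions from this set. In the architecture of Terzić et al. (2025), the factor $P$ for an input $u$ is the column-wise hardmax of $\sum_{k=1}^K\operatorname{softmax}(Su)_k\,M_k$, where $S,M_1,\dots,M_K$ are parameters.

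We write $\|A\|_{\max}$ for the largest modulus of an entry. The original paper denotes this by $\|A\|_\infty$. Reading that symbol as the row-sum norm would only strengthen the hypothesis of Proposition 1.

### 2.2 Emulating Finite-State Automata with SSMs

Consider an FSA with states $Q$, initial state $q_0$ and transition function $\delta:Q\times\Sigma\to Q$. Let $q_t$ be its state after $t$ letters.

**Definition 1 (Unique State Encodings).** An SSM *emulates the FSA under unique state encodings* if there are pairwise distinct vectors $v_q\in\mathbb F^d$, $q\in Q$, with $x_0=v_{q_0}$ and

$$A_\sigma v_q+b_\sigma=v_{\delta(q,\sigma)}\qquad\text{for all }q\in Q,\ \sigma\in\Sigma .$$

When all states are reachable, this says exactly that $x_t=v_{q_t}$ on every input. It is the notion used by Terzić et al. (2025), and it places no restriction on the readout. Their lower bound counts a complex coordinate as two real ones. We bound $d$ itself, which gives the result under either count.

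### 2.3 Earlier Proofs of the Lower Bound

Terzić et al. (2025) pass from complex to real models and express two encodings as linear combinations of the rest. They show that neither combination has coefficient sum $1$, and deduce that certain differences of encodings span the same space as the encodings. One transition matrix is therefore the identity on that space. Its bias must then vanish, and a contradiction follows.

The simplest earlier proof we know is in Zubić et al. (2026, Theorem 16). That theorem treats several layers, and its proof first isolates one layer by means of automaton congruences. The one-layer core uses a letter that pushes the states along a path into an absorbing state. Removing the bias gives a vector $y$ with $A^{N-2}y\neq0=A^{N-1}y$. The vectors $y,Ay,\dots,A^{N-2}y$ are then shown to be independent, by locating the first non-zero coefficient of a relation and applying the matching power of $A$.

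| Proof | Transitions applied | Bias | Steps besides counting dimensions |
|---|---|---|---|
| Terzić et al. (2025) | two letters | shown to vanish | exclude coefficient sum $1$; compare two spans; identify a restricted matrix |
| Zubić et al. (2026), one-layer core | powers of one letter, up to $N-1$ | removed first | build a nilpotent chain; prove independence by a least-index argument |
| **This note** | **one letter, once** | **left in place** | **one substitution** |

*Table 1: Three proofs of the single-layer bound $d\ge N-1$.*

## 3 Affine Dependence and the PD Parametrization

Propositions 1–3 are those of Terzić et al. (2025) and keep their numbering. Appendix A contains the proofs.

### 3.1 Stability and Expressivity

For a column one-hot matrix, the largest modulus of an entry equals the $\ell^1$ operator norm. Stability therefore amounts to the invariance of one $\ell^1$ ball.

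**Proposition 1 (Stability).** *Let $0<\varepsilon\le1$ and $x_t=A_tx_{t-1}+b_t$, where $A_t\in\mathbb H^{N\times N}$ and $\|A_t\|_{\max}\le1-\varepsilon$. If $x_0$ and all $b_t$ have Euclidean norm at most $B$, then $\|x_t\|_2\le\sqrt N B/\varepsilon$ for every $t$.*

**Proposition 2 (Expressivity).** *Every $N$-state FSA is emulated exactly by one PD-SSM layer of state size $N$ with an $N\times N$ linear readout.*

As in the original construction, Proposition 2 takes $D=I$. Section 4.1 discusses diagonal entries of modulus less than $1$.

### 3.2 Optimality

**Proposition 3 (Optimality).** *For every $N$ there is an $N$-state FSA such that each real or complex single-layer SSM emulating it under unique state encodings has state size at least $N-1$.*

The witness is the automaton $\mathcal A_N$ of Terzić et al. (2025). Its states and its letters are the residues modulo $N$. Letter $c$ sends state $c$ to $c+1$ and fixes every other state. All states are reachable from the initial state $0$.

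An affine map that fixes some points also fixes their affine combinations, meaning their linear combinations with coefficient sum $1$. In $\mathcal A_N$ each state can be moved while all the others stay fixed. So no encoding is an affine combination of the others, and $N$ such points need $N-1$ dimensions.

The computation behind this appears in the original proof, where it serves only to exclude the side case of coefficient sum $1$. Our observation is that *this case can always be arranged*. One appends a coordinate $1$ to each encoding before taking a dependence, and lets the dependence choose the letter. Every other step of the original proof then becomes unnecessary.

## 4 Further Results

Propositions 1–3 do not rely on this section.

### 4.1 Depth and Time-Dependent Encodings

The sigmoid networks that generate $D$ in the PD-SSM architecture reach $D=I$ only in the limit. With all their weights and biases zero, they output modulus $1/2$ and phase $\pi$. The construction of Proposition 2 then gives $x_t=(-1/2)^te_{q_t}$. The support of $x_t$ still identifies $q_t$, but the encoding now varies with time. The one-step argument covers such encodings, at any depth.

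A *stack* has layers $x^\ell_t=A^\ell_tx^\ell_{t-1}+b^\ell_t$ in $\mathbb F^{d_\ell}$. Here $(A^\ell_t,b^\ell_t)$ is an arbitrary function of $t$, the letter $\sigma_t$ and the lower states $x^1_t,\dots,x^{\ell-1}_t$. The stack *tracks* an FSA if, for each fixed $t$, the tuple of all layer states is an injective function of $q_t$.

**Proposition 4 (Depth and Time Dependence).** *For every $N\ge2$ there is an $N$-state FSA such that each stack tracking it has a layer of state size at least $N-1$.*

### 4.2 Exact State Size

Propositions 2 and 3 leave a gap of one. For dense matrices the worst-case size is $N-1$ (Zubić et al. 2026, Theorem 16). For PD matrices it is $N$.

**Proposition 5 (Exact Size of a PD-SSM).** *For $N\ge2$, each single-layer PD-SSM emulating $\mathcal A_N$ under unique state encodings has state size at least $N$.*

## 5 Conclusion

If every state of an automaton can be moved on its own, then its encodings in an SSM are affinely independent. This fact, checked by one substitution, is the whole lower bound behind the optimality of the PD parametrization.

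**Limitations.** Like the original theorem, our bounds concern exact emulation with one vector per state at a given time. The automaton $\mathcal A_N$ has $N$ letters. The same proof works with two letters (Appendix A), while the chain argument of Zubić et al. needs only one for a single layer. Proposition 4 uses $N^2$ letters, where their multi-layer theorem uses two.

## References

- J. Chung, H. Choi and S. J. Kim (2026). Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755.
- I. Dubinin, A. Orvieto and F. Effenberger (2026). Improved state mixing in higher-order and block diagonal linear recurrent networks. arXiv:2602.12021.
- T.-H. Fan, T.-C. Chi and A. Rudnicky (2024). Advancing regular language reasoning in linear recurrent neural networks. *NAACL*.
- A. Gu and T. Dao (2023). Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
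- V. Mazorchuk and B. Steinberg (2012). Effective dimension of finite semigroups. *J. Pure Appl. Algebra* 216. arXiv:1107.1413.
- W. Merrill, J. Petty and A. Sabharwal (2024). The illusion of state in state-space models. *ICML*.
- A. Terzić, N. Menet, M. Hersche, T. Hofmann and A. Rahimi (2025). Structured sparse transition matrices to enable state tracking in state-space models. *NeurIPS*. arXiv:2509.22284.
- A. Terzić, F. Carzaniga, N. Menet, Y. Biehl, M. Hersche, T. Hofmann and A. Rahimi (2026). Flash PD-SSM: Memory-optimized structured sparse state-space models. arXiv:2605.19150.
- N. Zubić, Q. Li, Y. Wang and D. Scaramuzza (2026). When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155.

## A Proofs

We begin with the two positive guarantees.

**Proposition 1 (Stability).** *Let $0<\varepsilon\le1$ and $x_t=A_tx_{t-1}+b_t$, where $A_t\in\mathbb H^{N\times N}$ and $\|A_t\|_{\max}\le1-\varepsilon$. If $x_0$ and all $b_t$ have Euclidean norm at most $B$, then $\|x_t\|_2\le\sqrt N B/\varepsilon$ for every $t$.*

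*Proof.* Put $R=\sqrt NB/\varepsilon$. By Cauchy–Schwarz, $x_0$ and all $b_t$ have $\ell^1$ norm at most $\varepsilon R\le R$. Each column of $A_t$ has one non-zero entry, so $\|A_tx\|_1\le\sum_j|x_j|\,\|A_te_j\|_1\le(1-\varepsilon)\|x\|_1$ for all $x$. Hence $\|x_{t-1}\|_1\le R$ implies $\|x_t\|_1\le(1-\varepsilon)R+\varepsilon R=R$. By induction, $\|x_t\|_2\le\|x_t\|_1\le R$ for every $t$. ∎

**Proposition 2 (Expressivity).** *Every $N$-state FSA is emulated exactly by one PD-SSM layer of state size $N$ with an $N\times N$ linear readout.*

*Proof.* Encode $q$ by the standard basis vector $e_q$, and let $P_\sigma$ have $e_{\delta(q,\sigma)}$ as its column $q$. With $D=I$, $b_\sigma=0$ and $x_0=e_{q_0}$, we get $x_t=e_{q_t}$ for all $t$. The readout is the identity.

The hardmax generator produces these matrices. Embed $\sigma$ as $e_\sigma$ and take $K=|\Sigma|$, $M_\sigma=P_\sigma$ and $S=(\log K)I$. On input $\sigma$, the matrix $P_\sigma$ has weight $K/(2K-1)>1/2$, so it decides the hardmax in every column. ∎

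The next proof is the main point of this note.

**Proposition 3 (Optimality).** *For every $N$ there is an $N$-state FSA such that each real or complex single-layer SSM emulating it under unique state encodings has state size at least $N-1$.*

*Proof.* Assume $N\ge2$, since $N=1$ is trivial. Let $v_i\in\mathbb F^d$ encode the states of $\mathcal A_N$, in which letter $c$ sends $c$ to $c+1 \bmod N$ and fixes all other states. It suffices to show that the $N$ vectors $(v_i,1)\in\mathbb F^{d+1}$ are linearly independent. If not, one of them is a combination of the others, say $v_c=\sum_{i\ne c}\alpha_iv_i$ with $\sum_{i\ne c}\alpha_i=1$. Reading the letter $c$ gives

$$v_{c+1}=A_cv_c+b_c=\sum_{i\ne c}\alpha_i\,(A_cv_i+b_c)=\sum_{i\ne c}\alpha_iv_i=v_c ,$$

although distinct states have distinct encodings. ∎

*Remark (Two Letters).* Let $r$ add $1$ to every state, and let $m$ send $0$ to $1$ and fix the rest. The word $r^{N-c}\,m\,r^{c}$, read from left to right, acts as the letter $c$. Compositions of affine maps are affine, so the proof also applies to the automaton with alphabet $\{r,m\}$.

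The same substitution handles stacks, once a letter may send its state anywhere.

**Proposition 4 (Depth and Time Dependence).** *For every $N\ge2$ there is an $N$-state FSA such that each stack tracking it has a layer of state size at least $N-1$.*

*Proof.* Take $\Sigma=Q\times Q$, where the letter $(c,j)$ sends $c$ to $j$ and fixes all other states. Every state can occur at time $1$ and at time $2$. Since $N\ge2$, there is a lowest layer $\ell$ whose state at time $2$ is not the same for all inputs. The layers below it are constant at time $2$. Its second update is therefore an affine map $F_{c,j}$ determined by the second letter $(c,j)$ alone.

Let $v_q$ and $w_q$ be the layer-$\ell$ encodings of $q$ at times $1$ and $2$. Then $F_{c,j}(v_c)=w_j$, and $F_{c,j}(v_i)=w_i$ for $i\neq c$. If $d_\ell<N-1$, the vectors $(v_i,1)$ are dependent, so $v_c=\sum_{i\ne c}\alpha_iv_i$ with $\sum_{i\ne c}\alpha_i=1$ for some $c$. For every $j$,

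$$w_j=F_{c,j}(v_c)=\sum_{i\ne c}\alpha_iF_{c,j}(v_i)=\sum_{i\ne c}\alpha_iw_i .$$

The right-hand side is the same for all $j$, which contradicts the choice of $\ell$. ∎

Finally, the last dimension comes from the fact that products of PD matrices never vanish.

**Proposition 5 (Exact Size of a PD-SSM).** *For $N\ge2$, each single-layer PD-SSM emulating $\mathcal A_N$ under unique state encodings has state size at least $N$.*

*Proof.* The vectors $(v_i,1)$ are independent by the proof of Proposition 3. Hence so are the $N-1$ differences $v_i-v_0$ with $i\ne0$. The word $1,2,\dots,N-1$ sends every state to $0$, so all these differences lie in the kernel of $W=A_{N-1}\cdots A_1$. Each factor maps every standard basis vector to a non-zero multiple of a standard basis vector, so $W\ne0$. Thus $d>\dim\ker W\ge N-1$. ∎

## B Related Work

**Dimension Bounds.** Propositions 1–3 and the automaton $\mathcal A_N$ are due to Terzić et al. (2025). The bound $N-1$ for several layers with fixed encodings, and the idea of passing to the first informative layer, are due to Zubić et al. (2026). Proposition 4 borrows that idea, but avoids congruences and lets the encodings vary with time.

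The bound also has an algebraic precursor. Mazorchuk and Steinberg (2012) use representation theory to show that a faithful linear representation of the monoid of all maps on $N$ points needs dimension $N$. An SSM emulating all these maps gives such a representation on the span of the vectors $(v_q,1)$. Their result is thus another route to $d\ge N-1$.

**Affine Maps and State Tracking.** Appending a coordinate $1$, and the preservation of affine combinations by affine maps, are textbook facts. Chung et al. (2026, Theorem 1) make a related observation: an affine map fixing *all* encodings acts as the identity on their differences. They use it to study error correction. The proof of Proposition 3 uses maps that fix all encodings but one.

**Constructions and Stability.** The one-hot representation of an automaton is classical. It appears in Terzić et al. (2025, 2026) and in Zubić et al. (2026, Lemma 12). Bounding a recurrence through an induced norm is equally standard. Fan et al. (2024) control linear recurrent networks through column norms, and Dubinin et al. (2026) give an induction based on row sums. For Proposition 1, this technique replaces the original unrolling of the recurrence and the Frobenius estimates on matrix products.
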